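# The Iteration Complexity of the Reweighted Iterative Hessian Sketch with Refreshed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative Hessian sketch solves an $n\times d$ least-squares problem by preconditioning each gradient with a fresh sketch of $m$ rows. With Haar or Gaussian sketches and $m\le n/2$, its optimally tuned version needs order $1/\varepsilon$ iterations to halve the error, where $\varepsilon=1-d/m$, and Heavy-ball momentum is known not to help. We determine how far this can be improved, for small $\varepsilon$ and $m\ge d+4$, by placing deterministic diagonal weights between the Cholesky factors of the sketched Hessian.

Without momentum, every schedule of weights and step sizes still needs polynomially many iterations in $1/\varepsilon$. With one weight vector and a periodic Heavy-ball schedule, $\exp(O(\sqrt{\log(1/\varepsilon)}))$ iterations suffice for every full-rank data matrix. Our main result is a matching lower bound of $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$. It holds for all first-order methods with deterministic coefficients that use each sketch for one round, even if they apply arbitrarily many weightings to arbitrarily many gradients in that round. All bounds hold in finite dimensions.

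## 1 Introduction

Sketching is a standard way to build preconditioners for overdetermined least-squares problems
$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\},\tag{1}
$$
where $A\in\mathbb R^{n\times d}$ has rank $d$. The iterative Hessian sketch (IHS) [2] with refreshed embeddings draws independent $m\times n$ matrices $S_0,S_1,\dots$ and forms $H_t=A^\top S_t^\top S_tA$. With step sizes $\mu_t$ and momentum parameters $\beta_t$, its update is
$$
x_{t+1}=x_t-\mu_tP_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\tag{2}
$$
where $P_t=H_t^{-1}$.

Lacotte, Liu, Dobriban and Pilanci [1] optimized this update for Haar embeddings, whose rows form a uniformly random orthonormal frame. When $d/n\to\gamma$ and $m/n\to\xi$, the best rate for the mean squared prediction error is
$$
\rho_h=\frac{\gamma(1-\xi)}{\gamma^2+\xi-2\gamma\xi}.
$$
It is attained with $\beta_t=0$, and no sequence $(\mu_t,\beta_t)$ improves it. They ask whether some first-order method can combine past iterates with refreshed sketches so as to outperform gradient descent updates.

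We study this question when the sketch is only slightly taller than it is wide, that is, when $\varepsilon:=1-d/m$ is small. For $\xi\le1/2$, the gap $1-\rho_h$ lies between $\varepsilon/2$ and $2\varepsilon$. The optimal rates for refreshed Gaussian sketches [3] and for a fixed Haar sketch [4] are $1-\varepsilon$ and $1-\varepsilon/(1-\gamma)$. At each of these rates, halving the error takes order $1/\varepsilon$ iterations.

These results take the preconditioner to be the inverse of the sketched Hessian. We allow a larger family with essentially the same cost. Let $H_t=R_t^\top R_t$ be the Cholesky factorization, with $R_t$ upper triangular, and set
$$
P_t(w):=R_t^{-1}\operatorname{diag}(w)R_t^{-\top},\qquad w\in\mathbb R^d.\tag{3}
$$
Constant weights give multiples of $H_t^{-1}$.

The family (3) consists of exactly those rules $H\mapsto P(H)$ that satisfy $P(Y^\top HY)=Y^{-1}P(H)Y^{-\top}$ for every invertible upper triangular $Y$. Indeed, such a rule is determined by $P(I)$, and $P(I)$ must commute with diagonal sign matrices. As in [1], the worst-case behavior of the resulting methods does not depend on $A$.

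Weighting a Cholesky factor is a classical idea in covariance estimation, due to James and Stein [9]; see also [10]. In sketching, Gaussian-like rates have been extended to sparse embeddings [5], and Haar embeddings have been shown to be minimax optimal for sketch-and-solve [6]. Averaging and debiasing of sketched Newton directions are analyzed in [7, 8].

The closest precedent for our algorithm is the Big-Step-Little-Step method of Kelner et al. [12]. It treats Hessians whose spectrum lies in separated bands by recursively interleaving long and short steps, with minibatches in the stochastic case. We borrow this recursive structure, which also appears in multigrid W-cycles and in the silver step-size schedule [13]. The lower bound of [12] concerns prescribed bands and exact gradients. Here the algorithm designs the mean preconditioned spectrum itself and may change it in every round, so the obstruction has to come from the sketching noise.

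**Assumptions and notation.** Throughout the paper:

- the matrices $S_t$ are independent, and are either all Haar or all Gaussian with i.i.d. $\mathcal N(0,1/m)$ entries;
- $d+4\le m\le n/2$;
- $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$.

We write $\Lambda:=\log(1/\varepsilon)$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Let $A=UR_A$ be the thin QR factorization with positive diagonal. The error vector is $\Delta_t:=U^\top A(x_t-x^*)$, so that $\|\Delta_t\|=\|A(x_t-x^*)\|$.

### 1.1 Overview of the results and remaining questions

The table gives the number of iterations needed to halve $\mathbb E\|\Delta_t\|^2$ from the worst starting point.

| Preconditioner | Method | Iterations |
|---|---|---|
| $H_t^{-1}$ | optimal IHS of [1, 3] | $\Theta(1/\varepsilon)$ |
| any sequence $P_t(w_t)$ | (2) without momentum | at least $c\,\varepsilon^{-c}$ (Theorem 3.1) |
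| $P_t(w)$ for one fixed $w$ | (2) with a periodic schedule | at most $e^{8\sqrt\Lambda}$ (Theorem 3.2) |
| all the $P_t(w)$ at once | any first-order method (Section 4) | at least $e^{\sqrt\Lambda/4}$ (Theorem 4.1) |

The second and third rows answer the question of [1] positively for the family (3): past iterates reduce the complexity from polynomial to subpolynomial in $1/\varepsilon$. The last row shows that the optimal complexity is
$$
\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\Big),
$$
and that the Heavy-ball update attains it.

The lower bounds concern methods with deterministic coefficients that use a sketch to precondition gradients and then discard it. Corollary 4.2 extends them to fixed changes of variables and to reweighted eigenvalues. They do not cover line searches, reuse of old sketches, or arbitrary functions of $S_tA$. We also leave open the sharp constants in the exponents and the case of the subsampled randomized Hadamard transform.

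## 2 Technical Background

Let $W_t=U^\top S_t^\top S_tU$, with Cholesky factorization $W_t=\Gamma_t^\top\Gamma_t$. Then $R_t=\Gamma_tR_A$ and $\nabla f(x_t)=R_A^\top\Delta_t$. In the coordinates of the error vector, the direction $P_t(w)\nabla f(x_t)$ therefore becomes $Q_t(w)\Delta_t$, where
$$
Q_t(w):=\Gamma_t^{-1}\operatorname{diag}(w)\Gamma_t^{-\top}=\sum_{k=1}^d(w_k-w_{k+1})\,G_{t,k}.\tag{4}
$$
Here $w_{d+1}=0$, and $G_{t,k}$ is the inverse of the leading $k\times k$ block of $W_t$, padded with zeros. The law of these matrices does not depend on the data.

Set $\nu_j:=m-j-1$. These integers decrease from $m-2$ to $\nu_d=\varepsilon m-1\ge3$. We parametrize the weights by a vector $q\in\mathbb R^d$, with $q_{d+1}=0$, through the linear bijection
$$
w_j-w_{j+1}=\frac{\nu_j}{n-j-1}\,(q_j-q_{j+1}).\tag{5}
$$
For Gaussian sketches, replace $n-j-1$ by $m$. Finally, define
$$
K_j(q):=\frac{q_j^2}{\nu_j}+\sum_{k>j}\frac{q_k^2}{\nu_k^2}.
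$$
The following lemma contains all the random matrix theory that we need. Its proof is in Appendix B.1.

**Lemma 2.1 (First two moments of reweighted inverses).** *Let $Q=Q_t(w)$.*

*(a) $\mathbb EQ=\operatorname{diag}(q)$.*

*(b) If $B=\alpha I+Q_t(w)$ and $B'=\alpha'I+Q_t(w')$, then $\mathbb E[B_{ij}B'_{i'j}]=0$ whenever $i\ne i'$.*

*(c) There are absolute constants $0<c_0\le1\le C_0$ such that, for all $i,j$,*
$$
c_0K_{\max(i,j)}(q)\le\operatorname{Var}Q_{ij}\le C_0K_{\max(i,j)}(q).
$$

Thus the weights can give each coordinate its own mean step size. The price is that a step on coordinate $j$ couples it randomly with every earlier coordinate.

Consider a step that averages $M$ fresh preconditioners at the same point,
$$
x'=x-\frac1M\sum_{s=1}^MP_s(w)\nabla f(x).
$$
Let $y_j$ and $y'_j$ be the second moments of the $j$-th coordinate of the error before and after the step. By (a), (b) and the symmetry of $Q$, all cross terms vanish, and
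$$
y'=\Phi y,\qquad\Phi_{ij}=\mathbf 1_{\{i=j\}}(1-q_j)^2+\frac1M\operatorname{Var}Q_{ij}.\tag{6}
$$
The matrix $\Phi$ is symmetric and entrywise nonnegative.

## 3 Sketching with and without momentum

We begin with gradient descent updates. Step sizes are absorbed into the weights, which may have any sign.

**Theorem 3.1 (No momentum).** *Let $x_{t+1}=x_t-P_t(w_t)\nabla f(x_t)$ for any deterministic sequence $\{w_t\}$. For every $(A,b)$ and every $T$, there is a starting point $x_0\neq x^*$ such that*
$$
\mathbb E\|\Delta_T\|^2\ge\exp(-C\varepsilon^cT)\,\|\Delta_0\|^2.
$$

The proof, in Appendix A.1, uses a weighted geometric mean of the coordinatewise errors as a potential. Progress at one scale of $\nu_j$ is offset by noise at a larger scale.

Momentum changes the picture because it can accumulate many preconditioned gradients while the iterate barely moves. This produces the factor $1/M$ in (6).

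**Theorem 3.2 (Acceleration by momentum).** *There exist positive weights $w$, an integer $T_0\le e^{8\sqrt\Lambda}$ and $T_0$-periodic sequences $\mu_t,\beta_t\ge0$, depending only on $n,m,d$ and the type of sketch, with the following property. For every $(A,b,x_0)$ and every integer $k\ge0$, the update (2) with $P_t=P_t(w)$ satisfies*
$$
\mathbb E\|\Delta_{kT_0}\|^2\le2^{-k}\|\Delta_0\|^2.
$$

The construction is as follows. Put $L=\lceil\sqrt{\Lambda+1}\rceil$ and $r=e^L$, and define
$$
\ell(j)=\Big\lceil\frac{\log(m/\nu_j)}{L}\Big\rceil\in\{1,\dots,L\},\qquad q_j=r^{-\ell(j)}.\tag{7}
$$
We call $\ell(j)$ the level of coordinate $j$. Since $q$ is positive and nonincreasing, (5) gives positive weights. A *step of level $k$* is
$$
x\leftarrow x-\frac{r^k}{M}\sum_{s=1}^MP_s(w)\nabla f(x),\tag{8}
$$
with $M=e^{O(L)}$ fresh sketches. It cancels the mean error on level $k$ and amplifies the error on earlier levels.

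The cycle $\mathcal C_0$ is empty. The cycle $\mathcal C_k$ consists of $\mathcal C_{k-1}$, one step of level $k$, and $\mathcal C_{k-1}$ again. The first copy of $\mathcal C_{k-1}$ reduces the error that the long step would amplify, and the second removes the noise that the step creates. Appendix A.2 shows that $\mathcal C_L$ contracts the error and realizes it through (2).

## 4 Sketching with general first-order methods

We now allow the weights to vary, and place no limit on the number of stored vectors or gradient evaluations. Define linear spaces of random vectors by $\mathcal V_0=\{0\}$ and
$$
\mathcal V_{t+1}=\mathcal V_t+\operatorname{span}\big\{P_t(w)\nabla f(x_0+v):\ v\in\mathcal V_t,\ w\in\mathbb R^d\big\}.\tag{9}
$$
The weights and the coefficients of the linear combinations are deterministic. A *first-order method* is any sequence with $x_t\in x_0+\mathcal V_t$.

This class contains (2), Nesterov-type updates and the averaged steps (8). It also contains methods that apply the current sketch to all past gradients, with different weights for each.

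**Theorem 4.1 (Lower bound for first-order methods).** *Let $\tau=e^{\sqrt\Lambda/4}$. For any $(A,b)$, choose $x_0$ so that $\Delta_0$ is the last coordinate vector $e_d$. Then every first-order method satisfies*
$$
\mathbb E\|\Delta_T\|^2\ge
\begin{cases}1-1/\tau,&T\le\tau,\\[2pt] T^{-10T/\tau},&T>\tau.\end{cases}
$$

In particular, reaching relative error $\delta\le1/2$ requires both $T>\tau$ and $T\log T\ge\frac{\tau}{10}\log(1/\delta)$. Theorem 3.2 reaches it within $e^{8\sqrt\Lambda}\lceil\log_2(1/\delta)\rceil$ iterations.

The proof is in Appendix A.3. We encode a method as a tensor with one factor per sketch. Its mean squared error is then a sum of nonnegative quadratic forms, indexed by walks on the coordinates.

Suppose that errors at one scale of $\nu_j$ cannot be reduced by more than a polynomial factor in $T$ rounds. By tensorization, the same holds for $2T$ rounds, with the factor squared. Now move to a scale where $\nu_j$ is much smaller. If the method acts twice on this scale within $2T$ rounds, noise from the first action survives on the larger scale and is amplified by the second action. If it acts only once, it can gain only by averaging. The amplification compensates for the squaring, so the time horizon doubles from one scale to the next. Doubling $L$ times requires scales separated by factors $e^{O(L)}$, and these fit when $L^2\lesssim\Lambda$.

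The lower bounds are not tied to one ordering of the columns, or to the Cholesky factorization.

**Corollary 4.2 (Other factorizations).** *Consider a method whose coefficients and weights do not depend on the data. Wherever it may use $P_t(w)$, allow it also to use:*

*(i) $Y\widetilde P_t(w)Y^\top$, where $Y$ is a fixed invertible matrix, possibly different at each use, and $\widetilde P_t(w)$ is formed from $Y^\top H_tY$ as in (3);*

*(ii) $\sum_iw_i\lambda_i^{-1}v_iv_i^\top$, where $(\lambda_i,v_i)$ are the eigenpairs of $H_t$ in decreasing order.*

*Then the bounds of Theorems 3.1 and 4.1 hold, for their respective classes of methods, for the supremum of $\mathbb E\|\Delta_T\|^2/\|\Delta_0\|^2$ over $(A,b,x_0)$.*

The proof, in Appendix B.3, uses widely dispersed singular values. Takemura and Sheena [11] used this device to relate spectral and triangular covariance estimators.

## 5 Complexity Analysis

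Applying $P_t(w)$ takes two triangular solves and $d$ multiplications. An iteration of the method in Theorem 3.2 therefore costs only $d$ more multiplications than an iteration of the usual IHS, and it stores one sketch and $O(d)$ further numbers. With $m=d+4$ and $d$ large, the optimal number of rounds per halving of the error is $\exp(\Theta(\sqrt{\log d}))=d^{o(1)}$.

The Heavy-ball realization uses one very large momentum parameter at the end of each batch. The averaged form (8) avoids this, and needs only $2^L-1$ gradients per cycle.

We have not optimized the constants, and we do not propose the schedule as a practical solver. A user who can store and stack two sketches leaves the regime of small $\varepsilon$ altogether. Our results describe what can be achieved when sketches of a given size are used one at a time, as in (2).

## A Proofs of the main theorems

The parameters $L$ and $r$ are chosen separately in each subsection.

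### A.1 Proof of Theorem 3.1

Let $r\ge16$ be an absolute integer constant, fixed below. Let $L$ be the largest integer with $2\varepsilon r^{L-1}\le1$. For $1\le\ell\le L$, put
$$
b_\ell=\nu_dr^{L-\ell},\qquad I_\ell=\{j:\ b_\ell\le\nu_j<2b_\ell\}.
$$
Since $2b_1<m$, these disjoint sets have sizes $b_\ell$.

Fix $q$, let $\Phi$ be the matrix (6) with $M=1$, and let $y$ have positive entries. The diagonal of $\Phi$ is positive, so $y'=\Phi y$ also has positive entries. Define
$$
D_\ell=\frac1{b_\ell}\sum_{j\in I_\ell}\log\frac{y'_j}{y_j},\qquad
\delta_\ell=\Big(\frac1{b_\ell}\sum_{j\in I_\ell}\min(q_j^2,1)\Big)^{1/2}.
$$
If $\Phi_{ij}\ge\kappa$ for all $i,j$ in a set $I$, the arithmetic–geometric mean inequality gives
$$
\sum_{j\in I}\log(y_j'/y_j)\ge|I|\log(\kappa|I|).\tag{10}
$$

**Progress on a block.** If $|q_j|\le1/2$, then $\log(y_j'/y_j)\ge2\log(1-|q_j|)\ge-4|q_j|$. These indices contribute at least $-4\delta_\ell$ to $D_\ell$.

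The other indices form a fraction $\varphi\le4\delta_\ell^2$ of $I_\ell$. Among them, Lemma 2.1(c) gives $\Phi_{ij}\ge c_0/(8b_\ell)$. By (10), they contribute at least $\varphi\log(c_0\varphi/8)\ge-C\sqrt\varphi$. Hence
$$
D_\ell\ge-C_2\delta_\ell,\tag{11}
$$
where $C_2$ does not depend on $r$.

**Noise from a later block.** If $h>\ell$ and $i,j\in I_\ell$, then
$$
\Phi_{ij}\ge c_0\sum_{k\in I_h}\frac{q_k^2}{\nu_k^2}\ge\frac{c_0\delta_h^2}{4b_h}.
$$
By (10),
$$
D_\ell\ge\log\big(c_0r^{h-\ell}\delta_h^2/4\big).\tag{12}
$$

**The potential.** Fix $r$ so that $\log(c_0r/4)\ge12C_2$. Let $u$ be the largest positive integer with $r^u\le\max_hr^h\delta_h^2$, or $u=1$ if there is none. Then $\delta_\ell\le\min(1,4^{u+1-\ell})$ for all $\ell$, and so $\sum_\ell2^\ell\delta_\ell\le6\cdot2^u$.

If $u=1$, inequality (11) gives $\sum_\ell2^\ell D_\ell\ge-12C_2$. If $u\ge2$, the maximizing index satisfies $h\ge u$, because $\delta_h\le1$. Then (12) gives $D_{u-1}\ge12C_2$. Using (11) on the other blocks, we get $\sum_\ell2^\ell D_\ell\ge0$.

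Thus, for any $q$, multiplication by $\Phi$ decreases
$$
V(y)=\sum_{\ell=1}^L\frac{2^\ell}{b_\ell}\sum_{j\in I_\ell}\log y_j
$$
by at most $12C_2$.

Let $\Phi_t$ correspond to $w_t$, and put $y=\Phi_0\Phi_1\cdots\Phi_{T-1}\mathbf 1$. By symmetry of the $\Phi_t$, the entry $y_j$ equals $\mathbb E\|\Delta_T\|^2$ for $\Delta_0=e_j$. We have $V(y)\ge-12C_2T$, and the total weight in $V$ is at least $2^L$. Hence some $j$ has $\log y_j\ge-12C_2T2^{-L}$. Finally, $r^L>1/(2\varepsilon)$ gives $2^{-L}\le(2\varepsilon)^{\log2/\log r}$. ∎

### A.2 Proof of Theorem 3.2

Take $L$, $r$ and $q$ as in (7), and put $\vartheta=r^{-2}<1/7$. The levels lie in $\{1,\dots,L\}$ because $0<\log(m/\nu_j)\le\Lambda+1\le L^2$.

**Reduction to $L$ dimensions.** Level $\ell$ has at most $mr^{1-\ell}$ indices, each with $\nu_j\ge mr^{-\ell}$. The sum of $\nu_j^{-2}$ over this level is at most $2r^\ell/m$. Therefore
$$
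K_j(q)\le\frac1m\Big(r^{-\ell(j)}+2\sum_{h\ge\ell(j)}r^{-h}\Big)\le\frac{5q_j}m.
$$
Since $q$ is nonincreasing, $\operatorname{Var}Q_{ij}\le5C_0q_j/m$ for all $i,j$. Choose
$$
M=\lceil5C_08^Lr^5\rceil,\qquad\sigma=5C_0r/M\le8^{-L}\vartheta^2.
$$

Suppose that $0\le y_j\le z_{\ell(j)}$ for all $j$, where $z\in\mathbb R_+^L$. Apply (6) with $r^kq$ in place of $q$. After a step of level $k$ we have $y_j'\le(\mathcal A_kz)_{\ell(j)}$, where
$$
(\mathcal A_kz)_\ell=(1-r^{k-\ell})^2z_\ell+\sigma\sum_{h=1}^L\vartheta^{h-k}z_h.
$$
The cycle $\mathcal C_k$ is thus dominated by the nonnegative matrix $\mathcal Z_k$, defined by $\mathcal Z_0=I$ and $\mathcal Z_k=\mathcal Z_{k-1}\mathcal A_k\mathcal Z_{k-1}$.

**Contraction of the cycle.** For $z\ge0$, define
$$
\mathcal N_k(z)=\sum_{\ell\le k}\vartheta^{\ell-k}z_\ell,\qquad
\mathcal S_k(z)=\max_{\ell\le k}z_\ell+\sum_{\ell>k}\vartheta^{\ell-k}z_\ell,
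$$
where an empty maximum is zero. We claim that, for $0\le k\le L$,
$$
\mathcal N_k(\mathcal Z_kz)\le8^k\sigma\,\mathcal S_k(z),\qquad
(\mathcal Z_kz)_\ell\le z_\ell+8^k\sigma\,\mathcal S_k(z)\quad(\ell>k).\tag{13}
$$

The case $k=0$ is trivial. Assume (13) for $k-1$, and write $\delta=8^{k-1}\sigma$, so that $\sigma\le\delta\le\vartheta^2$. Normalize $\mathcal S_k(z)=1$. Then $\sum_{\ell\ge k}\vartheta^{\ell-k}z_\ell\le1$ and $\mathcal S_{k-1}(z)\le2$.

1. The vector $z'=\mathcal Z_{k-1}z$ satisfies $\mathcal N_{k-1}(z')\le2\delta$, and $z'_\ell\le z_\ell+2\delta$ for $\ell\ge k$. Hence
$$
\sum_h\vartheta^{h-k}z'_h\le\frac{2\delta}\vartheta+1+\frac{2\delta}{1-\vartheta}\le2.
$$

2. Let $z''=\mathcal A_kz'$. For $\ell<k$ we have $(1-r^{k-\ell})^2\le\vartheta^{\ell-k}$, so $z''_\ell\le2\delta/\vartheta+2\sigma\le3\vartheta$. Also $z''_k\le2\delta$, and $z''_\ell\le z_\ell+4\delta$ for $\ell>k$. Consequently
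$$
\mathcal S_{k-1}(z'')\le3\vartheta+\vartheta\Big(1+\frac{4\delta}{1-\vartheta}\Big)\le5\vartheta.
$$

3. Let $z'''=\mathcal Z_{k-1}z''$. Then
$$
\mathcal N_k(z''')=\vartheta^{-1}\mathcal N_{k-1}(z''')+z'''_k\le5\delta+2\delta+5\vartheta\delta\le8\delta,
$$
and $z'''_\ell\le z_\ell+5\delta$ for $\ell>k$.

This proves (13). Taking $k=L$ and $z=\mathbf 1$ shows that every entry of $\mathcal Z_L\mathbf 1$ is at most $\vartheta^2$.

The product of the matrices (6) along $\mathcal C_L$ therefore has row sums at most $\vartheta^2$. It is a palindromic product of symmetric matrices, so its column sums obey the same bound. Hence $\mathcal C_L$ multiplies $\mathbb E\|\Delta\|^2$ by at most $\vartheta^2<1/49$.

The cycle uses $T_0=(2^L-1)M\le Ce^{(5+4\log2)L}$ sketches. Since $5+4\log2<8$, this is at most $e^{8\sqrt\Lambda}$ when $\varepsilon_0$ is small enough.

**Realization by the Heavy-ball update.** Fix $\eta>0$. Replace each step of level $k$ by $M$ iterations of (2), with parameters
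$$
(\mu,\beta)=(\eta,0),\ \underbrace{(\eta,1),\dots,(\eta,1)}_{M-2},\ \Big(\frac{r^k}M,\frac{r^k}{M\eta}\Big).
$$
Index the iterates of this batch by $0,\dots,M$. For $1\le s<M$, we have $x_s-x_{s-1}=-\eta\sum_{i<s}P_i\nabla f(x_i)$. The last iteration gives
$$
x_M=x_{M-1}-\frac{r^k}M\sum_{i<M}P_i\nabla f(x_i).
$$

Over a whole cycle, the error is thus multiplied by a random matrix $B_\eta$ that is polynomial in $\eta$. Its coefficients are square integrable, because each sketch occurs at most once in each product. Its law does not depend on the data, and $B_0$ is the matrix of the averaged cycle. By continuity, $\|\mathbb EB_\eta^\top B_\eta\|_2\le1/2$ for some $\eta>0$. Every cycle starts with $\beta=0$ and uses fresh sketches, so this bound can be iterated. ∎

### A.3 Proof of Theorem 4.1

**Methods as tensors.** Number the sketches $1,\dots,T$, and let $\mathcal H=\mathbb R\times\mathbb R^d$. For $h=(\alpha,q)\in\mathcal H$, put $B_t(h)=\alpha I+Q_t(w)$, with $w$ given by (5). Extend
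$$
B(h_1\otimes\cdots\otimes h_T)=B_T(h_T)\cdots B_1(h_1)
$$
linearly to $\mathcal H^{\otimes T}$. Define linear functionals on $\mathcal H$ by
$$
\mathsf a(\alpha,q)=\alpha,\qquad\mathsf q_k(\alpha,q)=q_k,\qquad\mathsf s_k=\mathsf a+\mathsf q_k.
$$
A word in these letters denotes their tensor product, with time running from left to right. Exponents on letters denote repetition. For a word $\omega$, we write $[\omega]$ for the quadratic form $\theta\mapsto\omega(\theta)^2$.

By (9), the difference $\Delta_T-\Delta_0$ is a linear combination of vectors $Q_{t_p}(w_p)\cdots Q_{t_1}(w_1)\Delta_0$ with $p\ge1$ and $t_1<\dots<t_p$. Each such product corresponds to a pure tensor with a factor $(0,q)$, on which $\mathsf a^T$ vanishes. Therefore
$$
\Delta_T=B(\theta)\Delta_0\quad\text{for a deterministic }\theta\text{ with }\mathsf a^T(\theta)=1.\tag{14}
$$

**The error as a sum over walks.** Define the quadratic form
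$$
\mathcal E_T(j,i):\ \theta\mapsto\mathbb E\big[B(\theta)_{ij}^2\big],
$$
with $\mathcal E_0(j,i)=\mathbf 1_{\{i=j\}}$. When an argument is a set, we sum over its elements.

Expand $B(\theta)_{ij}$ over walks $j=\pi_0,\pi_1,\dots,\pi_T=i$. Two distinct walks first differ at a time when they leave the same coordinate for different coordinates. By Lemma 2.1(b) and independence of the sketches, their cross term vanishes. Hence
$$
\mathcal E_T(j,i)=\sum_\pi\bigotimes_{t=1}^T\mathcal E_1(\pi_{t-1},\pi_t),\qquad
\mathcal E_{T+T'}(j,i)=\sum_k\mathcal E_T(j,k)\otimes\mathcal E_{T'}(k,i).\tag{15}
$$
By Lemma 2.1(a) and (c), with $k=\max(i,j)$,
$$
\mathcal E_1(j,i)=\mathcal E_1(i,j)\succeq\mathbf 1_{\{i=j\}}[\mathsf s_k]+\frac{c_0}{\nu_k}[\mathsf q_k].\tag{16}
$$
Here $\succeq$ is the usual order on quadratic forms. It is preserved under tensor products of positive semidefinite forms.

The next lemma transfers a bound from one scale to the next. It is proved in Appendix B.2.

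**Lemma A.1.** *Let $T\ge1$ and $\nu>0$. Suppose that a set of coordinates $D$ satisfies $\mathcal E_g(D,D)\succeq\nu[\mathsf a^g]$ for all $0\le g\le T-2$. Let $k$ be a coordinate, and let $J$ be a nonempty set such that $\max D<l\le k$ and $\nu_l\le\nu$ for every $l\in J$. Then*
$$
\mathcal E_T(k,J\cup\{k\})\succeq\frac{c_0^2|J|}{4\nu T^4}\,[\mathsf a^T].
$$

**Choice of scales.** Put
$$
L=\lceil0.4\sqrt\Lambda\rceil,\qquad F=\lceil12\cdot16^L/c_0^2\rceil,\qquad r=3F^2,\qquad b_\ell=\nu_dr^{L+1-\ell}\quad(0\le\ell\le L+1).
$$
Then $2^L\ge\tau$. Moreover,
$$
\log(3r^{L+1})=(1.28\log2)\Lambda+O(\sqrt\Lambda)\le\Lambda
$$
when $\varepsilon_0$ is small enough, so $3b_0<m$. For $0\le\ell\le L$, the sets
$$
I_\ell=\{j:b_\ell\le\nu_j<2b_\ell\},\qquad J_\ell=\{j:2b_\ell\le\nu_j<3b_\ell\}
$$
therefore have $b_\ell$ elements each. Write $D_\ell=I_\ell\cup J_\ell$. In the order of the coordinates, $D_{\ell-1}$ precedes $J_\ell$, which precedes $I_\ell$.

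**Doubling the horizon.** We prove the following statements, the first for $1\le\ell\le L$ and the second for $0\le\ell\le L$:
$$
\mathcal E_g(k,D_\ell)\succeq F^{-1}[\mathsf a^g]\qquad(k\in I_\ell,\ 0\le g\le2^\ell),\tag{17}
$$
$$
\mathcal E_g(D_\ell,D_\ell)\succeq3b_{\ell+1}[\mathsf a^g]\qquad(0\le g\le2^{\ell+1}-2).\tag{18}
$$

For $\ell=0$, statement (18) says that $2b_0\ge3b_1$, which holds. Assume (18) for $\ell-1$. Lemma A.1 with $D=D_{\ell-1}$, $J=J_\ell$ and $\nu=3b_\ell$ gives (17) for $g\ge1$. The case $g=0$ is trivial.

Reversing the order of the tensor factors fixes $[\mathsf a^g]$. By (15) and the symmetry in (16), it also exchanges the two arguments of $\mathcal E_g$. So (17) holds for $\mathcal E_g(D_\ell,k)$ as well.

Now write any $g\le2^{\ell+1}$ as $g_1+g_2$ with $0\le g_1,g_2\le2^\ell$. Then
$$
\mathcal E_g(D_\ell,D_\ell)\succeq\sum_{k\in I_\ell}\mathcal E_{g_1}(D_\ell,k)\otimes\mathcal E_{g_2}(k,D_\ell)\succeq\frac{b_\ell}{F^2}[\mathsf a^g]=3b_{\ell+1}[\mathsf a^g].
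$$
This completes the induction.

**Short horizons.** Let $T\le2^L$, and put $E=\mathbb E\|\Delta_T\|^2=\sum_i\mathcal E_T(d,i)(\theta)$. The constant walk gives $\mathsf s_d^T(\theta)^2\le E$.

For $u+g=T-1$, keep only the walks that stay at $d$ for $u$ steps and then jump into $I_L$. By (16) and (17),
$$
E\ge\frac{c_0b_L}{\nu_dF}\,[\mathsf s_d^u\mathsf q_d\mathsf a^g](\theta)=3c_0F\,[\mathsf s_d^u\mathsf q_d\mathsf a^g](\theta).
$$
Telescoping gives
$$
\mathsf a^T=\mathsf s_d^T-\sum_{u+g=T-1}\mathsf s_d^u\mathsf q_d\mathsf a^g.
$$
Evaluate this identity at $\theta$, and use (14) and $3c_0F\ge36\cdot16^L$. We obtain
$$
1\le\sqrt E\,\Big(1+\frac{T}{6\cdot4^L}\Big)\le\sqrt E\,\Big(1+\frac{2^{-L}}6\Big).
$$
Thus $E\ge1-2^{-L}\ge1-1/\tau$. This implies the theorem for all $T\le2^L$.

**Long horizons.** Let $T>2^L$. Split time into $N=\lceil T/2^L\rceil$ windows with lengths between $1$ and $2^L$. Put $h=\lceil\nu_d/N\rceil$ and $J(k)=\{k-h+1,\dots,k\}$.

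Keep only the walks from $d$ that, in each window, move from their current coordinate $k$ to an endpoint in $J(k)$. Since $N(h-1)<\nu_d$, all these endpoints $l$ satisfy $\nu_l<2\nu_d$. In particular, they come after $D_L$.

By (18), Lemma A.1 applies with $D=D_L$ and $\nu=3\nu_d$. For a window of length $g$, it gives
$$
\mathcal E_g(k,J(k))\succeq\frac{h}{\nu_dF}[\mathsf a^g]\succeq\frac1{NF}[\mathsf a^g].
$$
Apply this in (15), from the last window to the first. By (14), we get $E\ge(NF)^{-N}$.

Finally, $N\le2T/2^L$, and $NF\le26\,T\,8^L/c_0^2\le T^5$ when $\varepsilon_0$ is small enough. Therefore $E\ge T^{-10T/2^L}\ge T^{-10T/\tau}$. ∎

## B Proofs of the auxiliary results

### B.1 Proof of Lemma 2.1

We drop the time index. For a diagonal sign matrix $\Sigma$, the matrix $\Sigma W\Sigma$ has the law of $W$, and its Cholesky factor is $\Sigma\Gamma\Sigma$. Hence $(\Sigma B\Sigma,\Sigma B'\Sigma)$ has the law of $(B,B')$. This conjugation multiplies $B_{ij}B'_{i'j}$ by $\Sigma_{ii}\Sigma_{i'i'}$. Part (b) follows, given the square integrability established below.

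**Adding one column in the Haar case.** We may take $S=[I_m\ \ 0]$ and let $U$ be a uniformly random orthonormal frame. Put $N=n-m$. Let $F_k=G_k-I_k$, regarded as a $k\times k$ matrix.

Condition on the first $k-1$ columns $U_{k-1}$, and put $X=SU_{k-1}$. The next column is $g/\|g\|$, where $g$ is standard Gaussian on $\operatorname{range}(U_{k-1})^\perp$. Write $g=g_1+g_2$, where $g_1$ is the projection of $g$ onto $\{S^\top v:X^\top v=0\}$.

Then $\chi=\|g_1\|^2$ is chi-squared with $m-k+1=\nu_k+2$ degrees of freedom. The vector $g_2$ is an independent standard Gaussian in dimension $N$. Moreover, $Sg_2=Xy$, where $y=G_{k-1}X^\top Sg$ is a linear function of $g_2$ with covariance
$$
G_{k-1}X^\top(I-XX^\top)XG_{k-1}=F_{k-1}.
$$
By Gram–Schmidt, the $k$-th column of $\Gamma^{-1}$ is $(\|g\|e_k-y)/\sqrt\chi$. It follows that
$$
F_k=\begin{pmatrix}F_{k-1}+yy^\top/\chi&-\|g\|y/\chi\\-\|g\|y^\top/\chi&\|g_2\|^2/\chi\end{pmatrix}.\tag{19}
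$$

We use the conditional moments
$$
\mathbb E\chi^{-1}=\frac1{\nu_k},\qquad\mathbb E\chi^{-2}=\frac1{\nu_k(\nu_k-2)},\qquad
\mathbb E\big[\|g_2\|^2y_i^2\big]=(N+2)(F_{k-1})_{ii}.
$$
Put $Z_k=\nu_kF_k/N$. Since $\nu_{k-1}=\nu_k+1$, identity (19) shows that $(Z_k)_{ij}$, for $k\ge\max(i,j)$, is a martingale with mean $\mathbf 1_{\{i=j\}}$.

The law of $Z_k$ is invariant under permutations of the coordinates. Its variances can therefore be read from the last column of (19). Writing $\nu=\nu_k$, for $i\neq j$ we get
$$
\operatorname{Var}(Z_k)_{ii}=\frac{2(1+\nu/N)}{\nu-2}=\frac2N+\frac{2+4/N}{\nu-2},
$$
$$
\operatorname{Var}(Z_k)_{ij}=\frac{\nu(1+\nu/N)}{(\nu+1)(\nu-2)}=\frac1N+\frac{1-1/N}{3(\nu+1)}+\frac{2+4/N}{3(\nu-2)}.\tag{20}
$$
Because $3\le\nu\le N$, both variances are within absolute constant factors of $1/\nu_k$. Their increments from $k-1$ to $k$ are within absolute constant factors of $1/\nu_k^2$.

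**Summing the columns.** Define $p$ by $p_{d+1}=0$ and $p_k-p_{k+1}=N(w_k-w_{k+1})/\nu_k$. Then (5) gives $q=w+p$. With $J=\max(i,j)$, summation by parts in (4) yields
$$
Q_{ij}=w_j\mathbf 1_{\{i=j\}}+p_J(Z_J)_{ij}+\sum_{k>J}p_k\big((Z_k)_{ij}-(Z_{k-1})_{ij}\big).
$$
This proves (a). By orthogonality of martingale increments, $\operatorname{Var}Q_{ij}$ is within absolute constant factors of $K_J(p)$.

It remains to compare $p$ with $q$. We have $q_k-q_{k+1}=\alpha_k(p_k-p_{k+1})$, where $\alpha_k=1+\nu_k/N\in[1,2]$. Consecutive values of $\alpha_k$, and of $1/\alpha_k$, differ by at most $1/m$. Summation by parts gives
$$
|q_j|\le2|p_j|+\frac1m\sum_{k>j}|p_k|,
$$
and the same inequality with $p$ and $q$ exchanged.

For $j\ge J$, Cauchy–Schwarz bounds the square of the last term by $\nu_j^3K_J(p)/m^2$. Since $\nu_J^2+\sum_{j>J}\nu_j\le2m^2$, we obtain $K_J(q)\le12K_J(p)$. In the same way, $K_J(p)\le12K_J(q)$. This proves (c).

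**The Gaussian case.** Let $\Gamma_0=\sqrt m\,\Gamma$, the triangular factor of a standard Gaussian $m\times d$ matrix. Conditionally on the earlier columns, the $k$-th column of $\Gamma_0^{-1}$ is $(e_k-y)/\sqrt\chi$. Here $y\sim\mathcal N(0,G_{k-1}/m)$, and $\chi\sim\chi^2_{\nu_k+2}$ is independent of $y$.

The same moments of $\chi$ show that $Z_k=\nu_kG_k/m$ is an entrywise martingale with mean $I_k$. Its variances are given by (20) with $1/N$ replaced by $0$. Since $Q=\sum_k(q_k-q_{k+1})Z_k$, the martingale expansion gives (a) and (c) directly. ∎

### B.2 Proof of Lemma A.1

Fix $l\in J$. We have the two telescoping identities
$$
\mathsf a^T=\mathsf s_k^T-\sum_{u+p=T-1}\mathsf s_k^u\mathsf q_k\mathsf a^p,\qquad
\mathsf a^p=\mathsf s_l^p-\sum_{g+v=p-1}\mathsf a^g\mathsf q_l\mathsf s_l^v,
$$
where all summation indices are nonnegative. Substituting the second into the first gives
$$
\mathsf a^T=\mathsf s_k^T-\sum_{u+v=T-1}\mathsf s_k^u\mathsf q_k\mathsf s_l^v+\sum_{u+g+v=T-2}\mathsf s_k^u\mathsf q_k\mathsf a^g\mathsf q_l\mathsf s_l^v.\tag{21}
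$$
The right side has at most $2T^2$ words.

Write $\mathcal G=\mathcal E_T(k,J\cup\{k\})$. Note that $\nu_k\le\nu$. Also $|J|\le\nu$, because the $\nu_l$ are distinct positive integers. We bound each kind of word using (15) and (16).

1. The constant walk at $k$ gives $[\mathsf s_k^T]\preceq\mathcal G$. Hence $\sum_{l\in J}[\mathsf s_k^T]\preceq\nu\mathcal G$.

2. Fix $u,v$. Consider the walks that stay at $k$ for $u$ steps, move to some $l\in J$, and stay there. Since $l\le k$, they give
$$
\frac{c_0}\nu\sum_{l\in J}[\mathsf s_k^u\mathsf q_k\mathsf s_l^v]\preceq\mathcal G.
$$
This includes the case $l=k$, by the second term of (16).

3. Fix $u,g,v$. Consider the walks that stay at $k$ for $u$ steps, jump into $D$, take $g$ steps ending in $D$, jump to some $l\in J$, and stay there. Because $D$ precedes both $k$ and $l$, the two jumps contribute at least $(c_0/\nu)[\mathsf q_k]$ and $(c_0/\nu)[\mathsf q_l]$. The middle parts sum to $\mathcal E_g(D,D)\succeq\nu[\mathsf a^g]$. Hence
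$$
\frac{c_0^2}\nu\sum_{l\in J}[\mathsf s_k^u\mathsf q_k\mathsf a^g\mathsf q_l\mathsf s_l^v]\preceq\mathcal G.
$$

Apply Cauchy–Schwarz to (21) and sum over $l\in J$. Since $c_0\le1$, we obtain
$$
|J|\,[\mathsf a^T]\preceq(2T^2)^2\,\frac\nu{c_0^2}\,\mathcal G.\qquad∎
$$

### B.3 Proof of Corollary 4.2

Up to time $T$, the method uses finitely many matrices $Y$. The ordinary preconditioner corresponds to $Y=I$. Choose an orthogonal matrix $V$ such that all leading principal minors of every $V^\top Y$ are nonzero. Almost every $V$ has this property.

Take $A=UD_\kappa V^\top$, where $U$ is a fixed orthonormal frame and $D_\kappa=\operatorname{diag}(\kappa^{-1},\dots,\kappa^{-d})$. In this proof we use the error coordinates $\Delta=D_\kappa V^\top(x-x^*)$ and put $W_t=U^\top S_t^\top S_tU$.

In these coordinates, each allowed preconditioner acts as
$$
\sum_k(w_k-w_{k+1})\,O_k(O_k^\top W_tO_k)^{-1}O_k^\top,\tag{22}
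$$
where $O_k$ is an orthonormal basis of $D_\kappa V^\top\mathcal Y_k$. In case (i), $\mathcal Y_k$ is the span of the first $k$ columns of $Y$. In case (ii), it is the top $k$-dimensional eigenspace of $H_t$.

Let $\mathcal U_k=\operatorname{span}(e_1,\dots,e_k)$. We claim that, almost surely, $V^\top\mathcal Y_k$ is the graph over $\mathcal U_k$ of a matrix that stays bounded as $\kappa\to\infty$. In case (i), this follows from the choice of $V$. In case (ii), triangularity of $\Gamma_t$ gives
$$
V^\top H_tV=D_\kappa\Gamma_t^\top\Gamma_tD_\kappa=\sum_j\kappa^{-2j}a_ja_j^\top,\qquad a_j\to(\Gamma_t)_{jj}e_j.
$$
The sum of the first $k$ terms has range converging to $\mathcal U_k$, and its $k$-th eigenvalue has order $\kappa^{-2k}$. The remaining terms have norm $O(\kappa^{-2k-2})$. Hence the top eigenspace converges to $\mathcal U_k$, which proves the claim.

Multiplication by $D_\kappa$ shrinks every entry of the graph matrix by a factor of at least $\kappa$. So $\operatorname{range}(O_k)\to\mathcal U_k$, and (22) converges almost surely to the matrix $Q_t(w)$ in (4).

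For fixed $\Delta_0$, the error at time $T$ therefore converges almost surely to the error of a method covered by Theorem 3.1 or Theorem 4.1, respectively. Choose $\Delta_0$ as in that theorem and apply Fatou's lemma. ∎
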